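# On the price of recalibrating survival models with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recalibration of a competing-risks model should correct its average risks without damaging its Brier score or its C-index. The additive recalibration of Alberge et al. (2026) does this, but its output need not be a set of cumulative incidence functions. We determine how much concordance must be lost once valid curves are required. We work at the population level and in the worst case over distributions and models. A marginal calibration error $\delta$ is to be made arbitrarily small, while the integrated Brier score may increase by a fixed amount $\gamma\in(0,10^{-3}]$. With one or two causes, the unavoidable loss of concordance (the numerator of the C-index) is $\Theta(\delta)$. With any fixed number $K\ge3$ of causes, it is $(\log 1/\delta)^{-1+o(1)}$. The latter lower bound holds for a model uniformly within $\delta$ of the oracle, in a population where all events occur before the horizon. If a fixed fraction of patients survives the horizon, the loss is $O(\delta)$ for every $K$.

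## 1 INTRODUCTION: *VALID* PROBABILITIES HAVE A PRICE

*My model's average risks are slightly off. Can I correct them without getting worse at telling who is in danger first?* Alberge et al. (2026) give a positive answer for competing risks. Their AJ-recalibration adds a common offset to all predictions for a given cause and time. The average prediction then matches the marginal incidence, and the C-index is unchanged because no two patients change places.

The shifted curves, however, can be negative, decrease in time, or sum to more than one. It is natural to ask for the same guarantee with valid curves. Table 1 shows that calibration is easy to combine with any two of the three other requirements.

**Table 1: Three ways to obtain marginal calibration, and what each guarantees.**

| Correction | Valid curves | Brier score kept | C-index kept |
|---|---|---|---|
| Add a common offset | no | yes | yes |
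| Shrink almost entirely to the marginal curves | yes | no | yes |
| Replace the model by the oracle | yes | yes | no |

We show that no method meets all the requirements, and we measure by how much it must fail. The answer changes abruptly between two and three causes.

**Contributions.** Let $\delta$ be the initial marginal calibration error, and fix a small Brier budget.

- We prove that valid recalibration can cost $\Omega(\delta)$ in concordance, even with one cause. For $K\le2$ we give a method that loses $O(\delta)$. A variant does so for every $K$ when survival at the horizon is bounded below.
- For $K\ge3$ we construct models within $\delta$ of the oracle whose calibration error cannot be removed at a cost below $(\log1/\delta)^{-1-o(1)}$. The bound covers every valid replacement model, even one chosen with full knowledge of the distribution.
- We show that the exponent $-1$ is optimal: for fixed $K$, a cost $O(\log\log(1/\delta)/\log(1/\delta))$ always suffices.

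## 2 BACKGROUND

### 2.1 Problem formulation: valid models and three criteria

A patient has covariates $X$, an event time $T^*$ and a cause $\Delta^*\in\{1,\dots,K\}$. We scale the prediction horizon to $1$. The oracle cumulative incidence functions (CIFs) are
$$F^*_k(\tau\mid x)=\mathbb P(T^*\le\tau,\ \Delta^*=k\mid X=x).$$
We assume that they are continuous in $\tau$ and vanish at $0$. Their averages are $\bar F_k(\tau)=\mathbb E F_k^*(\tau\mid X)$. All criteria below refer to this uncensored distribution, which is the target of censoring-adjusted estimators.

**Definition 2.1 (Valid model).** A model is a family of deterministic functions $G_k(\tau\mid x)$, $\tau\in[0,1]$. It is *valid* if, for almost every $x$, each $G_k(\cdot\mid x)$ is continuous, nondecreasing and zero at $0$, and $\sum_kG_k(1\mid x)\le1$.

We write $G_k(\tau)$ for the random variable $G_k(\tau\mid X)$. A prime on a random variable refers to a second, independent patient.

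**Definition 2.2 (Criteria).** The marginal calibration error, integrated Brier score and concordance are
$$\mathrm{cal}(G)=\max_k\sup_\tau\big|\mathbb EG_k(\tau)-\bar F_k(\tau)\big|,$$
$$\mathrm{IBS}(G)=\sum_k\int_0^1\mathbb E\big(G_k(\tau)-\mathbb 1_{T^*\le\tau,\Delta^*=k}\big)^2d\tau,$$
$$c_k(\tau;G)=\mathbb P\big(\mathcal E_k(\tau),\ G_k(\tau\mid X)>G_k(\tau\mid X')\big).$$
Here $\mathcal E_k(\tau)$ is the event that the pair is comparable:
$$\mathcal E_k(\tau)=\{T^*\le\tau,\ \Delta^*=k\}\cap\{T^*<T^{*\prime}\text{ or }\Delta^{*\prime}\ne k\}.$$

The first criterion is the uniform version of the $\mathrm{cal}_k^\alpha$-calibration of Alberge et al. The C-index that they use (Wolbers et al., 2009) is, at the population level, $c_k(\tau;G)$ divided by
$$\mathbb P(\mathcal E_k(\tau))=\bar F_k(\tau)-\bar F_k(\tau)^2/2.$$
Thus a loss of $\eta$ in concordance is a loss between $2\eta$ and $2\eta/\bar F_k(\tau)$ in C-index.

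For valid models $G,H$ we have the standard relations
$$\mathrm{IBS}(G)-\mathrm{IBS}(F^*)=\sum_k\int_0^1\mathbb E\big(G_k(\tau)-F_k^*(\tau)\big)^2d\tau,\tag{1}$$
$$|\mathrm{IBS}(G)-\mathrm{IBS}(H)|\le2\sum_k\int_0^1\mathbb E|G_k(\tau)-H_k(\tau)|\,d\tau.\tag{2}$$

### 2.2 Related work

**Recalibration in survival analysis.** Qi et al. (2024a) preserve Harrell's C-index but may produce non-monotone curves. Qi et al. (2024b) preserve monotonicity and the ranking at each time. Both treat a single cause and target D-calibration, a different criterion from ours. Jain et al. (2026) calibrate single-cause models that are ordered by a time-independent risk score. Our single-cause example has crossing curves and lies outside their setting. The closest work is Alberge et al. (2026), from which we take the three criteria. None of these papers bounds the unavoidable loss from below.

**Matching class frequencies.** In classification, the common offset is the additive adjustment of Kull and Flach (2015). Heiser et al. (2019) restore validity by projection. They guarantee an improved proper score, but give no guarantee on the ranking of individuals. Berta et al. (2024) and Arad and Rosset (2025) develop multiclass forms of isotonic calibration. That a sum-to-one constraint on three coordinates leads to Cauchy's functional equation is classical (Aczél and Wagner, 1980).

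**The C-index is not proper.** The oracle need not maximize the C-index (Blanche et al., 2019), and our examples use this fact. The additional work is to rule out *every* accurate calibrated model, and to obtain the right dependence on $\delta$.

**Tools from other fields.** Our upper bounds use the proximal map of the clustered lasso penalty (She, 2010), which on a sample is computed by sorting and isotonic regression (Lin et al., 2019). Its comparison principle follows the usual argument for total variation (Chambolle and Darbon, 2009). We use Diophantine approximation to preserve linear relations, in the spirit of Frank and Tardos (1987).

The main lower bound uses an axis-parallel low-degree test (Babai et al., 1991; Ben-Sasson and Sudan, 2006). It also computes on a tensor code one axis at a time, an idea from fault-tolerant computation (Spielman, 1996; Anshu et al., 2026). We prove the versions that we need, apart from Dirichlet's approximation theorem.

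## 3 MEASURING THE PRICE OF CALIBRATION

### 3.1 A transition at three causes

For an initial model $\hat F$ and a replacement $G$, let
$$\mathrm{Loss}(\hat F,G)=\max_k\sup_\tau\big(c_k(\tau;\hat F)-c_k(\tau;G)\big).$$

**Definition 3.1 (Price of calibration).** The price $\Phi_K(\delta,\gamma)$ is the infimum of the numbers $\eta$ with the following property. For every distribution with $K$ causes, every valid $\hat F$ with $\mathrm{cal}(\hat F)\le\delta$, and every $e>0$, some valid $G$ satisfies
$$\mathrm{cal}(G)\le e,\qquad \mathrm{IBS}(G)\le\mathrm{IBS}(\hat F)+\gamma,\qquad \mathrm{Loss}(\hat F,G)\le\eta.$$

If $G$ did not have to be valid, the common offset would give a price of zero, even with $\gamma=0$.

**Theorem 1 (Price of calibration).** *Fix $K$ and $0<\gamma\le10^{-3}$. As $\delta\to0$,*
$$\Phi_K(\delta,\gamma)=\begin{cases}\Theta(\delta)&\text{if }K\le2,\\[2pt] (\log1/\delta)^{-1+o(1)}&\text{if }K\ge3.\end{cases}$$

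*Proof.* The lower bounds are Theorems 2 and 3(a). The upper bounds are Theorems 4(a) and 5. ∎

### 3.2 One cause: curves cannot decrease

**Theorem 2 (Linear lower bound).** *For every $K\ge1$ and all sufficiently small $\delta$, there are a distribution and a valid $\hat F$ with $\mathrm{cal}(\hat F)\le\delta$ such that the following holds. Every valid $G$ with $\mathrm{cal}(G)\le\delta/20$ and $\mathrm{IBS}(G)\le\mathrm{IBS}(\hat F)+10^{-3}$ has $\mathrm{Loss}(\hat F,G)\ge\delta/200$.*

*Proof sketch.* A group of mass $\delta$ is best ranked last at one time and first at a later time. The Brier score keeps the other groups apart, so this change requires a large increase in predicted risk. No other curve can decrease to compensate. See Appendix A.1.

### 3.3 Three causes: probabilities must add up

**Theorem 3 (Logarithmic lower bound).** *Fix $K\ge3$ and $\zeta>0$. There is $c>0$ such that, for all sufficiently small $\delta$, each statement below holds for some distribution and some valid $\hat F$ with*
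$$\sup_{k,\tau,x}|\hat F_k(\tau\mid x)-F_k^*(\tau\mid x)|\le\delta.$$
*In both, $G$ ranges over valid models with $\mathrm{IBS}(G)\le\mathrm{IBS}(\hat F)+10^{-3}$.*

*(a) There is $e_0>0$ such that $\mathrm{cal}(G)\le e_0$ implies $\mathrm{Loss}(\hat F,G)\ge c(\log1/\delta)^{-1-\zeta}$.*

*(b) $\mathrm{cal}(G)\le c\delta/\log(1/\delta)$ implies $\mathrm{Loss}(\hat F,G)\ge c(\log1/\delta)^{-2}$.*

*These distributions have finitely many patient types, and all events occur before the horizon.*

The proof lets patients carry out additions. Consider a patient whose three risks deviate from a baseline in proportion to $(a,b,-a-b)$. If recalibration keeps the rankings and makes the risks sum to one, it must respect the addition of $a$ and $b$. A chain of additions then ties a tiny difference in risk to a large one. We need chains that still work after some rankings have been given up.

**Definition 3.2 (Additive system).** Let $1\le R\le M$ and $N\ge2$ be integers. An *$(M,R,N)$-system* is a list of $M$ true identities $a+b=c$ between integers in $[-N,N]$, with repetitions allowed, that has the following property. If $f:\mathbb Z\to\mathbb R$ violates $f(a)+f(b)=f(c)$ for fewer than $R$ entries, then $f(N)=Nf(1)$.

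For example, the identities $2^i+2^i=2^{i+1}$, $0\le i<n$, form an $(n,1,2^n)$-system. We call it the *doubling system*.

**Proposition 3.3 (From identities to patients).** *For each $K\ge3$ there is $c_K>0$ with the following property. Every $(M,R,N)$-system with $N\ge1/c_K$ yields a distribution, a valid $\hat F$ uniformly within $1/N$ of the oracle, and a number $e_0>0$, such that every valid $G$ with $\mathrm{cal}(G)\le e_0$ and $\mathrm{IBS}(G)\le\mathrm{IBS}(\hat F)+10^{-3}$ satisfies*
$$\mathrm{Loss}(\hat F,G)\ge c_KR/M^2.$$
*The distribution has finitely many types, and all events occur by time $1/2$. For the doubling system one can take $e_0=c_K/(MN)$.*

*Proof sketch.* Each identity is represented by eight patient types. Event times are arranged so that each changed comparison costs order $1/M^2$. The comparisons that remain force an almost additive $f$. Further types force $f(1)\approx0$, and hence $f(N)\approx0$. Two large groups with different true risks then receive almost the same prediction. See Appendix A.2.

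Repeating the doubling system does not improve $R/M^2$, but an error-correcting code does.

**Proposition 3.4 (Robust systems).** *Fix an integer $d\ge3$. For all sufficiently large integers $m$, there is an $(M,R,N)$-system with*
$$N\ge2^{m^d},\qquad M=O_d(m^{d+4}),\qquad R=\Omega_d(m^{d-2}).$$

*Proof sketch.* We store the powers of two as coefficients of a polynomial in $d$ variables. The Chinese remainder theorem splits a cyclic shift of these coefficients into $d$ operations, each on one variable. Each operation can be checked along the lines of a grid. See Appendix A.3.

*Proof of Theorem 3.* For (b), apply Proposition 3.3 to the doubling system with $n=\lceil\log_2(1/\delta)\rceil$. For (a), fix $d\ge\max(3,10/\zeta)$ and use Proposition 3.4 with $m=\lceil(\log_2(1/\delta))^{1/d}\rceil$. Then $1/N\le\delta$ and
$$R/M^2=\Omega_d(m^{-d-10})=\Omega_d\big((\log1/\delta)^{-1-10/d}\big).\qquad∎$$

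## 4 HOW TO RECALIBRATE AT A LOW PRICE?

Like the methods of Alberge et al., our constructions use only the predictions and the marginal curves $\bar F_k$. For functions $Z,A$ of $X$, write
$$\mathrm{rev}(Z,A)=\mathbb P(Z>Z',\ A<A').$$
It is enough to control these strict reversals, because the initial model can break ties.

**Lemma 4.1 (Breaking ties).** *Let $\hat F,B$ be valid, with $\mathrm{cal}(B)=0$ and $\sum_k\mathbb E|B_k(\tau)-\hat F_k(\tau)|\le\gamma/2$ for all $\tau$. For $0<\theta\le1$, the model $G=(1-\theta)B+\theta\hat F$ is valid and satisfies $\mathrm{cal}(G)=\theta\,\mathrm{cal}(\hat F)$, $\mathrm{IBS}(G)\le\mathrm{IBS}(\hat F)+\gamma$, and*
$$c_k(\tau;\hat F)-c_k(\tau;G)\le\min\big\{\mathrm{rev}(\hat F_k(\tau),B_k(\tau)),\ \bar F_k(1)\big\}.$$

*Proof.* Validity and the calibration error follow from linearity, and the Brier bound from (2). A strict comparison of $\hat F$ holds for $G$ unless $B$ strictly reverses it. Finally, $c_k(\tau;\hat F)\le\bar F_k(1)$. ∎

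### 4.1 Recalibration by time change and fusion

We first calibrate without regard to rankings, by changing the clock of each cause.

**Lemma 4.2 (Time change).** *If $\hat F$ is valid and $\mathrm{cal}(\hat F)\le\delta$, there is a valid $H$ with $\mathrm{cal}(H)=0$ and $\mathbb E|H_k(\tau)-\hat F_k(\tau)|\le\delta$ for all $k,\tau$.*

This small change can still reverse many pairs when predictions are tightly clustered. We therefore merge clusters. For a bounded function $Y$ of $X$ and $h>0$, define the *fusion*
$$S_hY=\operatorname*{arg\,min}_{A}\ \tfrac12\mathbb E(A-Y)^2+\tfrac h2\,\mathbb E|A-A'|,$$
where $A$ ranges over square-integrable functions of $X$.

**Lemma 4.3 (Fusion).** *Let $A=S_hY$.*

1. *$\mathbb EA=\mathbb EY$, and $A=\psi(Y)$ for a nondecreasing $\psi:\mathbb R\to\mathbb R$ with $|\psi(y)-y|\le h$.*
2. *$S_h0=0$, $S_h(1-Y)=1-A$, and $Y\le\tilde Y$ implies $S_hY\le S_h\tilde Y$. Applied at each time, $S_h$ maps continuous nondecreasing $[0,1]$-valued curves to such curves.*
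3. *For almost every $x$ and all $r\ge0$, we have $\mathbb P(A'>A(x),\ Y'\le Y(x)+r)\le r/h$ and $\mathbb P(A'<A(x),\ Y'\ge Y(x)-r)\le r/h$.*
4. *$\mathrm{rev}(Z,A)\le4\,\mathbb E|Y-Z|/h$ for every bounded function $Z$ of $X$.*

Both lemmas are proved in Appendix B.1.

**Theorem 4 (Linear upper bound).** *Let $0<\gamma\le1$ and let $\hat F$ be valid with $\mathrm{cal}(\hat F)\le\delta$. For every $e>0$ there is a valid $G$ with $\mathrm{cal}(G)\le e$ and $\mathrm{IBS}(G)\le\mathrm{IBS}(\hat F)+\gamma$ such that:*

*(a) if $K\le2$, then $\mathrm{Loss}(\hat F,G)\le16K\delta/\gamma$;*

*(b) if $s=1-\sum_k\bar F_k(1)>0$, then $\mathrm{Loss}(\hat F,G)\le32K\delta/(\gamma s)$.*

*Proof.* Take $h=\gamma/(4K)$ in (a). In (b), take $\lambda=\gamma/8$ and $h=\lambda s/K$. The claimed bound is $4\delta/h$. If $\delta>h$ the oracle satisfies it, so assume $\delta\le h$.

Set $A_k(\tau)=S_hH_k(\tau)$. By the two lemmas, these curves are continuous, nondecreasing, zero at $0$ and calibrated. Moreover,
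$$\mathbb E|A_k(\tau)-\hat F_k(\tau)|\le h+\delta,\qquad \mathrm{rev}(\hat F_k(\tau),A_k(\tau))\le4\delta/h.\tag{3}$$
It remains to bound their sum.

(a) For $K=1$ we have $A_1(1)\le1$. For $K=2$, the inequality $H_1(1)\le1-H_2(1)$ gives
$$A_1(1)\le S_h\big(1-H_2(1)\big)=1-A_2(1).$$
Apply Lemma 4.1 with $B=A$.

(b) Let $B=(1-\lambda)A+\lambda\bar F$, which ranks patients as $A$ does. Then
$$\sum_kB_k(1)\le(1-\lambda)(1+Kh)+\lambda(1-s)\le1.$$
Also $\sum_k\mathbb E|B_k(\tau)-\hat F_k(\tau)|\le2Kh+2\lambda\le\gamma/2$. Apply Lemma 4.1. ∎

Part (a) explains the transition. With two causes, the sum constraint is an inequality between two functions, and fusion preserves such inequalities. With three causes, it can express addition.

### 4.2 Recalibration with any number of causes

**Theorem 5 (Logarithmic upper bound).** *Let $0<\gamma\le1$ and let $n\ge64K/\gamma$ be an integer. If $\delta\le n^{-3(Kn+1)}$, then $\Phi_K(\delta,\gamma)\le37/n$. In particular, for fixed $K,\gamma$ and $\delta\to0$,*
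$$\Phi_K(\delta,\gamma)=O\!\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right).$$

*Proof sketch.* Dirichlet's theorem gives a lattice $q^{-1}\mathbb Z$ very close to all the $n$-quantiles of the predictions at the horizon. We move each large fused cluster to this lattice. A sum of lattice points that is below $1+1/q$ is at most $1$, which restores the sum constraint. The correction is introduced gradually, over the last part of each cause's incidence. See Appendix B.2.

## 5 DISCUSSION AND CONCLUSION

**Limitations.** The results concern population criteria and do not address the estimation of $\bar F_k$ from censored data. They concern marginal calibration, and we make no claim about CR D-calibration. The examples are adversarial: they contain event-free periods and exploit the dependence of the C-index on event timing. They rule out general guarantees but do not predict large losses on typical data. By Theorem 4(b), the logarithmic price requires survival at the horizon to be close to zero.

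Theorem 3(a) requires a very small final calibration error. Part (b) requires only an error of order $\delta/\log(1/\delta)$, but has the weaker exponent $-2$. We have not optimized the constant $10^{-3}$, and we leave open whether the price for $K\ge3$ is exactly of order $1/\log(1/\delta)$.

**Conclusion.** The guarantee of an unchanged C-index cannot be extended to marginal recalibration that also keeps curves valid and the Brier score nearly unchanged. With at most two causes, it can be replaced by a loss proportional to the error being corrected. From three causes on, the best general guarantee decreases only logarithmically with that error.

# SUPPLEMENTARY MATERIALS

## A PROOFS OF THE LOWER BOUNDS

In both constructions $X$ takes finitely many values, called types. For fixed $k,\tau$, let $w_{xy}=\mathbb P(\mathcal E_k(\tau)\mid X=x,X'=y)$. An unordered pair of distinct types contributes $\mathbb P(X=x)\mathbb P(X=y)$ times $w_{xy}$, $w_{yx}$ or $0$ to the concordance, according as $x$ is ranked above, below or level with $y$. Pairs of the same type contribute nothing.

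### A.1 Proof of Theorem 2

Take types $1,2,3$ with masses $(1-\delta)/2$, $\delta$, $(1-\delta)/2$. Only cause $1$ occurs by the horizon. Its true CIFs are constant except for the following linear increases:

- type $1$ rises to $0.4$ on $[0,1/12]$;
- type $2$ rises to $0.5$ on $[1/12,1/6]$, and to $0.6$ on $[1/2,3/4]$;
- type $3$ rises to $0.9$ on $[1/6,1/4]$.

The model $\hat F$ is the oracle, except that the two levels of type $2$ are $0.3$ and $0.95$. Its calibration error and its excess Brier score (1) are at most $\delta$.

Let $G$ be as in the theorem. The marginal is constant on $[1/4,1/2]$ and on $[3/4,1]$. By calibration and monotonicity, the predictions for types $1$ and $3$ vary by at most $\delta$ on each interval. An error of at least $0.1$ for either type at $\tau=1/2$ or $\tau=3/4$ would therefore give an excess Brier score of at least
$$\tfrac14\cdot\tfrac{1-\delta}2\,(0.1-\delta)^2>10^{-3}+\delta$$
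for small $\delta$, which is not allowed. So at both times $G$ puts type $1$ below $0.5$ and type $3$ above $0.8$. In particular, it ranks these two types as $\hat F$ does.

At both times $w_{12}=0.4$ and $w_{32}=0.45$. The pair $(w_{21},w_{23})$ equals $(0.3,0.5)$ at $\tau=1/2$ and $(0.36,0.51)$ at $\tau=3/4$. In units of $\delta(1-\delta)/2$, the pairs involving type $2$ contribute:

| Position of type 2 | lowest | middle | highest | tied with another type |
|---|---|---|---|---|
| $\tau=1/2$ | **0.85** | 0.75 | 0.80 | $\le0.45$ |
| $\tau=3/4$ | 0.85 | 0.81 | **0.87** | $\le0.45$ |

The model $\hat F$ attains both bold entries. If $G$ did too, its prediction for type $2$ would rise by at least $0.3$ between the two times. Its mean would rise by at least $0.3\delta$, whereas the true marginal rises by $0.1\delta$. This forces $\mathrm{cal}(G)\ge0.1\delta$, a contradiction. Hence the loss is at least $0.02\,\delta(1-\delta)/2\ge\delta/200$. ∎

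### A.2 Proof of Proposition 3.3

**Construction.** Form a list of $4M$ entries $(a,b,c)$, consisting of

- the $M$ identities of the system;
- $M$ copies of $(0,0,1)$, which is deliberately not a true identity;
- $2M$ copies of $(0,N,N)$, called *anchors*.

To each entry attach four vectors
$$(a,b,-c),\qquad(c,0,-c),\qquad(0,b,-b),\qquad(b,0,-b),\tag{4}$$
padded with zeros to lie in $\mathbb Z^K$. The coordinates of each vector sum to $0$ or $-1$. Each vector, counted with multiplicity, gives a *high* type and a *low* type. The resulting $32M$ types are equally likely.

Let $\varepsilon=1/(6N)$. Fix a positive probability vector $\beta$, depending only on $K$, with $\beta_1,\beta_2,\beta_3\ge0.3$. Choose distinct numbers $u_x$, in $(0,\varepsilon/2)$ for high types and in $(\varepsilon/2,\varepsilon)$ for low types. For a type $x$ with vector $v$, set
$$p_k(x)=\beta_k+\varepsilon v_k-u_x,\qquad \pi_k(x)=\beta_k+\varepsilon\Big(v_k-\frac1K\sum_lv_l\Big).$$
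Then $\sum_k\pi_k(x)=1$ and $0<\pi_k(x)-p_k(x)\le2\varepsilon$. For large $N$, all $p_k(x)$ are at least some $\kappa>0$ that depends only on $K$. For each $k$, the numbers $p_k(x)$ are distinct.

For each cause $k$, split $[0,1/2]$ into $32M$ equal slots and assign them to the types in decreasing order of $p_k$. Let $U_{k,x}$ be the distribution function of the uniform law on the slot of $x$. Define
$$F_k^*(\tau\mid x)=\pi_k(x)U_{k,x}(\tau),\qquad \hat F_k(\tau\mid x)=p_k(x)U_{k,x}(\tau).$$
The model is valid and uniformly within $2\varepsilon\le1/N$ of the oracle. Its excess Brier score is at most $4K\varepsilon^2$.

**Step 1: every lost comparison has a cost.** Work at $\tau=1$ and suppose $p_k(x)>p_k(y)$. The slot of $x$ comes first, so $w_{xy}=\pi_k(x)$ and $w_{yx}=\pi_k(y)(1-\pi_k(x))$. For large $N$,
$$w_{xy}-w_{yx}\ge\kappa^2-2\varepsilon\ge\kappa^2/2.$$
Given a valid $G$, write $g_k(x)=G_k(1\mid x)$, and call this comparison *lost* if $g_k(x)\le g_k(y)$. Each lost comparison reduces the concordance by at least $\kappa^2/(2(32M)^2)$, and no pair can increase it.

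Suppose that
$$\mathrm{Loss}(\hat F,G)<\frac{\kappa^2R}{4K(32M)^2}.\tag{5}$$
Then fewer than $R/2$ comparisons are lost over all causes. Call an entry *intact*, together with its vectors and types, if none of its types appears in a lost comparison. Fewer than $R$ entries fail to be intact. We will show that $G$ exceeds the Brier budget when $\mathrm{cal}(G)$ is small.

**Step 2: intact entries force additivity.** Put $\sigma=32MK\,\mathrm{cal}(G)$. For $\tau\ge1/2$ we have $\sum_k\bar F_k(\tau)=1$. Hence every type satisfies
$$1-\sigma\le\sum_kG_k(\tau\mid x)\le1,\qquad 0\le g_k(x)-G_k(\tau\mid x)\le\sigma.\tag{6}$$

Let $v,\tilde v$ be intact vectors with $v_k=\tilde v_k$. The model $\hat F$ ranks the low type of either below the high type of either, and so does $g_k$. Taking $v=\tilde v$, the high type exceeds the low type in every coordinate. By (6), it does so by at most $\sigma$. It follows that all intact types with the same $k$-th coordinate have values of $g_k$ within $2\sigma$ of each other.

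Let $f_k(a)$ be one of these values for the coordinate $a$, or $0$ if there is none. For every intact vector,
$$\sum_kf_k(v_k)=1+O(K\sigma).\tag{7}$$
Add (7) over the four vectors (4), with signs $+,-,-,+$. All terms with $k\ge2$ cancel. Thus $f=f_1-f_1(0)$ satisfies
$$f(a)+f(b)-f(c)=O(K\sigma)\quad\text{for every intact entry}.\tag{8}$$

**Step 3: amplification.** By Definition 3.2, the linear form $f\mapsto f(N)-Nf(1)$ vanishes whenever the forms $f(a)+f(b)-f(c)$ of the intact identities of the system all vanish. It is therefore a linear combination of them. There are finitely many possible intact sets, so the absolute values of the coefficients sum to at most some $\Lambda$ that depends only on the system. For the doubling system, telescoping gives $\Lambda\le N$.

Since $M\ge R$, some copy of $(0,0,1)$ is intact. As $f(0)=0$, equation (8) gives $f(1)=O(K\sigma)$. Therefore
$$f_1(N)-f_1(0)=O\big(K(\Lambda+N)\sigma\big).$$
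At least $M$ anchors are intact. Comparing (7) for their vectors $(N,0,-N)$ and $(0,N,-N)$ gives the same bound for $f_2(N)-f_2(0)$.

**Step 4: the Brier score.** The intact anchors provide $4M$ disjoint pairs of types, one with vector $(N,0,-N)$ and the other with vector $(0,N,-N)$. For $k\in\{1,2\}$ and $\tau\ge1/2$, the true risks in a pair differ by $\varepsilon N=1/6$. By Step 3 and (6), the predictions differ by at most $1/150$ as soon as
$$\mathrm{cal}(G)\le e_0:=\frac{c_0}{K^2M(\Lambda+N)},$$
where $c_0>0$ is a small absolute constant. The two squared errors then sum to at least $0.16^2/2$. Summing over the pairs and the two causes, and integrating over $[1/2,1]$, we obtain
$$\mathrm{IBS}(G)-\mathrm{IBS}(F^*)\ge\frac{4M}{32M}\cdot2\cdot\frac12\cdot\frac{0.16^2}2=0.0016.$$
For large $N$ this exceeds $10^{-3}+4K\varepsilon^2$. So (5) fails for every $G$ allowed by the proposition. ∎

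### A.3 Proof of Proposition 3.4

Given positive integers $n_1,\dots,n_d$, let $\mathcal P$ be the space of real polynomials of degree less than $n_j$ in each variable $z_j$. Let $L\ge2\max_jn_j$ and $\Gamma=\{1,\dots,L\}^d$. Counting roots one variable at a time shows that
$$\text{a nonzero element of }\mathcal P\text{ is nonzero on at least a fraction }2^{-d}\text{ of }\Gamma.\tag{9}$$
For $W:\Gamma\to\mathbb R$, call a line in direction $j$ *good* if $W$ restricts to a polynomial of degree less than $n_j$ on it, and *bad* otherwise.

**Lemma A.1 (Line test).** *There are $a_d,C_d>0$, depending only on $d$, with the following property. If at most a fraction $\rho\le a_d/L$ of the lines in each direction are bad, then $W$ agrees with an element of $\mathcal P$ outside a fraction $C_d\rho$ of $\Gamma$.*

*Proof.* For $d=1$ take $a_1=C_1=1$, so that the only line is good. Let $d>1$, and call lines in direction $d$ vertical.

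Call a slice $z_d=s$ *regular* if at most a fraction $4d\rho$ of its lines in each direction are bad. By Markov's inequality, at least $3/4$ of the slices are regular. If $a_d\le a_{d-1}/(4d)$, induction gives on each regular slice a polynomial $Q^s$ that agrees with $W$ outside a fraction $\tilde\rho=4dC_{d-1}\rho$.

Fix $n_d$ regular slices and interpolate their polynomials in $z_d$ to obtain $Q\in\mathcal P$. Consider another regular slice $s$. All but a fraction $\rho+L\tilde\rho$ of the vertical lines are good and meet these $n_d+1$ slices at points of agreement. On such a line $W=Q$, so $Q(\cdot,s)$ and $Q^s$ agree at the corresponding point. For small $a_d$ we have $\rho+L\tilde\rho<2^{-d}$, and (9) gives $Q(\cdot,s)=Q^s$.

Thus $W=Q$ outside a fraction $\tilde\rho$ of every regular slice. A good vertical line on which $W$ and $Q$ are not identical has fewer than $L/2$ agreements. It therefore has at least $L/4$ disagreements in regular slices. Such lines make up a fraction at most $4\tilde\rho$, so we can take $C_d=1+16dC_{d-1}$. ∎

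**The polynomials.** Let $n_j=1+j\,d!\,m$. These integers are pairwise coprime: a prime dividing two of them would divide $d!\,m$, and hence $1$. Put $n=\prod_jn_j>m^d$ and $L=2n_d=\Theta_d(m)$. By the Chinese remainder theorem, the monomials
$$\mu_i=\prod_jz_j^{\,i\bmod n_j},\qquad i\in\mathbb Z/n\mathbb Z,$$
form a basis of $\mathcal P$.

Let $\mathsf T_j$ be the linear map that sends $z_j^t$ to $z_j^{(t+1)\bmod n_j}$ and leaves the other variables alone. Let $\mathsf Z_j$ set $z_j=0$. The product $\mathsf T=\mathsf T_1\cdots\mathsf T_d$ sends $\mu_i$ to $\mu_{i+1}$. For $1\le j\le d$, define
$$P_0=\sum_{i=0}^{n-1}2^i\mu_i,\qquad P_j=\mathsf T_jP_{j-1},\qquad P_{-j}=\mathsf Z_jP_{-j+1}.$$
With $N_0=2^n-1$, we have
$$2P_d-P_0=N_0,\qquad P_{-d}=1.$$

**The identities.** Consider tables $W_t:\Gamma\to\mathbb R$, $|t|\le d$, and a number $w$. For each line $\ell$ in direction $j$, impose the following conditions:

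1. Each $W_t$ restricts to a polynomial of degree less than $n_j$ on $\ell$.
2. These restrictions satisfy $W_j=\mathsf T_jW_{j-1}$ and $W_{-j}=\mathsf Z_jW_{-j+1}$.
3. $2W_d-W_0=w$ on $\ell$.

They hold for $W_t=P_t$ and $w=N_0$. By interpolation at the first $n_j$ points of $\ell$, they are equivalent to $O_d(L)$ homogeneous linear equations, each with at most $L+1$ terms. Cramer's rule for the Vandermonde matrix lets us take integer coefficients with $O(L^2\log L)$ bits, which is $O(L^3)$.

In each equation, substitute the integers $P_t(z)$ and $N_0$, and move the terms with negative coefficients to the other side. Evaluate both sides by doubling and adding. Record the $O(L^4)$ additions performed, together with $0+0=0$. Both sides evaluate to the same integer. So if $f$ respects the recorded additions, the equation also holds for
$$W_t=f\circ P_t,\qquad w=f(N_0).\tag{10}$$

Over the $dL^{d-1}$ lines, this gives $O_d(L^{d+4})$ identities. Since $|P_t(z)|\le N_0L^{dL}$ on $\Gamma$, all integers used have absolute value at most $N:=2^JN_0$, for some positive integer $J=O_d(L^3)$.

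Let $R=\lfloor a_dL^{d-2}\rfloor$, and append $R$ copies of each identity $2^iN_0+2^iN_0=2^{i+1}N_0$, $0\le i<J$. The parameters $M,R,N$ have the claimed sizes.

**Robustness.** Suppose $f$ violates fewer than $R$ entries. It then respects every appended identity, so $f(N)=2^Jf(N_0)$. The tables (10) satisfy conditions 1–3 on all but a fraction $a_d/L$ of the lines in each direction. By Lemma A.1, each $W_t$ agrees with some $Q_t\in\mathcal P$ outside a fraction $O_d(1/L)$ of $\Gamma$.

On a line satisfying condition 1, agreement of $W_t$ and $Q_t$ at half the points implies agreement at all points. So, by Markov's inequality, all but a fraction $O_d(1/L)$ of the lines in each direction satisfy conditions 1–3 and have $W_t=Q_t$ for every $t$. For large $L$, property (9) shows that conditions 2 and 3 hold identically for the $Q_t$. In particular,
$$(2\mathsf T-I)Q_0=f(N_0).$$

Since $\mathsf T$ permutes a basis, $2\mathsf T-I$ is invertible. Hence $Q_0=(f(N_0)/N_0)P_0$, and therefore $Q_{-d}=f(N_0)/N_0$. The table $W_{-d}$ is the constant $f(1)$ and agrees with $Q_{-d}$ somewhere. Thus $f(N_0)=N_0f(1)$, and $f(N)=Nf(1)$. ∎

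## B PROOFS OF THE UPPER BOUNDS

We use the convention $0/0=0$.

### B.1 Time change and fusion

*Proof of Lemma 4.2.* Let $m_k(\tau)=\mathbb E\hat F_k(\tau)$. Let $\phi_k(\tau)$ be the first time at which $m_k$ reaches $\min\{\bar F_k(\tau),m_k(1)\}$. Put $V=1-\sum_k\hat F_k(\phi_k(1))\ge0$ and
$$H_k(\tau)=\hat F_k(\phi_k(\tau))+\big(\bar F_k(\tau)-m_k(1)\big)_+\frac V{\mathbb EV}.$$
We have
$$\mathbb EV=1-\sum_k\min\{\bar F_k(1),m_k(1)\}\ge\sum_k\big(\bar F_k(1)-m_k(1)\big)_+.$$
It follows that $\sum_kH_k(1)\le1$ and $\mathbb EH_k(\tau)=\bar F_k(\tau)$.

The curves are nondecreasing and start at $0$. The jumps of $\phi_k$ cross only intervals on which $m_k$ is constant. There are countably many such jumps, and almost every curve $\hat F_k(\cdot\mid x)$ is constant across all of them. Hence $H$ is continuous in time.

Finally, monotonicity gives $\mathbb E|\hat F_k(t)-\hat F_k(\tau)|=|m_k(t)-m_k(\tau)|$. Therefore
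$$\mathbb E|H_k(\tau)-\hat F_k(\tau)|\le|m_k(\phi_k(\tau))-m_k(\tau)|+\big(\bar F_k(\tau)-m_k(1)\big)_+=|\bar F_k(\tau)-m_k(\tau)|\le\delta.\qquad∎$$

*Proof of Lemma 4.3.* The objective is continuous and strongly convex on $L^2$, so it has a unique minimizer. The optimality condition is
$$Y(x)-A(x)=h\,g(x),\qquad g(x)=\mathbb E\,s(x,X').\tag{11}$$
Here $s$ is antisymmetric, $|s|\le1$, and $s(x,y)=\operatorname{sign}(A(x)-A(y))$ whenever these values differ.

*Part 1.* Antisymmetry gives $\mathbb Eg=0$. By (11), $A=\psi(Y)$ almost surely, where
$$\psi(y)=\operatorname*{arg\,min}_a\ \tfrac12(a-y)^2+h\,\mathbb E|a-A'|.$$
This is the proximal map of a convex $h$-Lipschitz function. It is therefore nondecreasing and moves each point by at most $h$. We use the version $A=\psi(Y)$ throughout.

*Part 2.* The two identities follow from uniqueness and the symmetry of the objective. Let $Y\le\tilde Y$ and $\tilde A=S_h\tilde Y$. Replacing $(A,\tilde A)$ by $(A\wedge\tilde A,A\vee\tilde A)$ does not increase the sum of the two quadratic terms. It does not increase the sum of the penalties either, because
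$$|a\wedge b-a'\wedge b'|+|a\vee b-a'\vee b'|\le|a-a'|+|b-b'|.$$
Uniqueness gives $A\le\tilde A$.

If $Y_\tau$ has continuous $[0,1]$-valued paths, it is continuous in $L^2$. So is $S_hY_\tau$, because proximal maps are nonexpansive. By strong convexity, the associated $\psi_\tau(y)$ is jointly continuous in $(\tau,y)$. Hence $\psi_\tau(Y_\tau)$ has continuous paths. Their range and monotonicity follow from the comparison just proved, applied at rational times.

*Part 3.* Take $x,y$ outside a null set, with $A(x)>A(y)$. Let $U=\{A=A(x),\,Y\le Y(x)\}$ and $u=\mathbb P(U)$. We claim that
$$g(x)\ge2\,\mathbb P(A<A(x))-1+u.$$
If $u=0$, this follows directly from the properties of $s$. If $u>0$, then $g\le g(x)$ on $U$ by (11). In the average of $g$ over $U$, pairs inside $U$ cancel, points with $A<A(x)$ contribute $1$, and all other points contribute at least $-1$. This proves the claim.

Symmetrically, with $v=\mathbb P(A=A(y),\,Y\ge Y(y))$,
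$$g(y)\le2\,\mathbb P(A\le A(y))-1-v.$$
Subtracting and using (11),
$$Y(x)-Y(y)\ge h\big(u+v+2\,\mathbb P(A(y)<A<A(x))\big)\ge h\,\mathbb P\big(Y(y)\le Y\le Y(x)\big).$$
Each event in part 3 thus confines $Y'$ to a nested union of intervals, each of probability at most $r/h$.

*Part 4.* Let $D=|Y-Z|$. If $Z>Z'$ and $A<A'$, then
$$0<Y'-Y\le D+D'\le2\max(D,D').$$
Conditioning on $X$ and applying part 3 bounds the probability of the case $D\ge D'$ by $2\mathbb ED/h$. Conditioning on $X'$ gives the same bound for the other case. ∎

### B.2 Proof of Theorem 5

We use Dirichlet's theorem in the following form. For real numbers $a_1,\dots,a_m$ and an integer $Q\ge1$, there is an integer $1\le q\le Q^m$ such that every $qa_i$ is within $1/Q$ of an integer.

**Step 1: a lattice adapted to the predictions.** Take $H$ from Lemma 4.2 and let $Y_k=H_k(1)$. Consider the $Kn$ quantiles
$$\inf\{y:\mathbb P(Y_k\le y)\ge j/n\},\qquad 1\le k\le K,\quad 1\le j\le n.$$
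An interval that contains none of them has probability at most $1/n$ under each $Y_k$. Apply Dirichlet's theorem with $Q=n^3$, and set
$$r=\frac1{n^3q},\qquad h=nr,\qquad\omega=n^2r,\qquad\lambda=\frac\gamma8.$$
Every quantile is within $r$ of the lattice $q^{-1}\mathbb Z$. The hypotheses give
$$\delta\le r,\qquad 8Kh\le\lambda\omega,\qquad 3Kh\le\frac\lambda{2q}.$$

Let $A_k(\tau)=S_hH_k(\tau)$, so that (3) holds. Call the level sets of $A_k(1)$ *blocks* of cause $k$. A block is *heavy* if its probability exceeds $1/n$, and *light* otherwise. By Lemma 4.3(1), a block corresponds to an interval of values of $Y_k$. For a heavy block this interval contains a quantile. Hence $A_k(1)$ is within $h+r\le2h$ of the lattice on every heavy block.

**Step 2: correcting the values at the horizon.** Call a cause *common* if $\bar F_k(1)\ge\omega$, and *rare* otherwise. We write $\sum^{\circ}$ for a sum over common causes, and put $Y_0=1-\sum^\circ Y_k\ge0$.

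For each patient, define values $\Pi_k$ for the common causes as follows. If the patient is in a heavy block of cause $k$, let $\Pi_k$ be the lattice point nearest to $A_k(1)$. Then $|\Pi_k-Y_k|\le3h$. If some of the patient's blocks are light, set $\Pi_k=Y_k$ for all but the first of these causes. Choose the remaining value so that $\sum^\circ\Pi_k=\sum^\circ Y_k$. In every case $|\Pi_k-A_k(1)|\le4Kh$.

We claim that
$$\sum\nolimits^\circ\Pi_k\le1,\qquad\sum\nolimits^\circ(Y_k-\Pi_k)\le\lambda Y_0.\tag{12}$$
This is clear if some block is light. Otherwise $\sum^\circ\Pi_k$ is a lattice point within $\lambda/(2q)$ of $\sum^\circ Y_k\le1$, so it is at most $1$. If it is smaller than $\sum^\circ Y_k$, it is at most $1-1/q$. Then $Y_0\ge1/(2q)$, and the second inequality follows.

Let $\xi_k=\Pi_k-A_k(1)-\mathbb E(\Pi_k-A_k(1))$. This correction has mean zero, is constant on each heavy block, and satisfies $|\xi_k|\le8Kh\le\lambda\omega$.

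**Step 3: the curves.** For a common cause, put
$$\chi_k(\tau)=\Big(1-\frac{\bar F_k(1)-\bar F_k(\tau)}\omega\Big)_+,\qquad \tilde A_k(\tau)=A_k(\tau)+\xi_k\chi_k(\tau),$$
$$B_k(\tau)=(1-\lambda)\tilde A_k(\tau)+\lambda\bar F_k(\tau).$$
These curves are continuous, calibrated and zero at $0$. They are nondecreasing because $|\xi_k|\le\lambda\omega$. Using $\mathbb EA_k(1)=\mathbb EY_k$ and (12),
$$\sum\nolimits^\circ B_k(1)\le(1-\lambda)(1+\lambda\,\mathbb EY_0)+\lambda(1-\mathbb EY_0)\le1.$$

Let $V=1-\sum^\circ B_k(1)$, and for a rare cause set $B_k(\tau)=\bar F_k(\tau)V/\mathbb EV$. The total incidence of the rare causes is at most $\mathbb EV$. Hence $B$ is valid and $\mathrm{cal}(B)=0$.

The distance $\mathbb E|B_k(\tau)-\hat F_k(\tau)|$ is at most $\delta+h+\lambda\omega+2\lambda\bar F_k(\tau)$ for a common cause, and at most $2\omega+\delta$ for a rare cause. Since $\omega\le1/n$, these distances sum to at most $3K/n+2\lambda\le\gamma/2$. Lemma 4.1 therefore applies. It bounds the loss for a rare cause by $\omega\le1/n$.

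**Step 4: counting reversals.** Fix a common cause $k$ and a time $\tau$. The variables $B_k(\tau)$ and $\tilde A_k(\tau)$ rank patients in the same way. If $\chi_k(\tau)=0$, then (3) bounds the probability of a reversal by $4/n$.

Otherwise $\mathbb E|H_k(\tau)-Y_k|<\omega$. The variable
$$D=|\tilde A_k(\tau)-Y_k|+|\hat F_k(\tau)-Y_k|$$
then satisfies $\mathbb ED\le2\omega+\lambda\omega+h+\delta\le3\omega$. Every reversed pair has $|Y_k-Y_k'|\le D+D'$.

Remove from $\mathbb R$ the closed $r$-neighborhoods of the lattice points, and call the remaining intervals *gaps*. A gap contains no quantile, so it has probability at most $1/n$. Every reversed pair falls into at least one of five cases.

1. $|Y_k-Y_k'|>1/(2q)$. Then $D$ or $D'$ exceeds $1/(4q)$. By Markov's inequality this has probability at most $24q\omega=24/n$.
2. $|Y_k-Y_k'|\le1/(2q)$ and one of the two values lies in a gap. Given the other value, at most two gaps are possible. This has probability at most $4/n$.
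3. Both values lie in the same lattice neighborhood, but the patients are in different blocks. Then $|Y_k-Y_k'|\le2r$, and Lemma 4.3(3) bounds the probability by $4r/h=4/n$.
4. The patients are in the same light block. This has probability at most $1/n$.
5. The patients are in the same heavy block. They receive the same correction $\xi_k$, so $A_k(\tau)$ already reverses them. By (3), this has probability at most $4/n$.

The total is at most $37/n$. Taking $\theta$ arbitrarily small in Lemma 4.1 gives $\Phi_K(\delta,\gamma)\le37/n$. For the asymptotic statement, take
$$n=\Big\lfloor\frac{\log(1/\delta)}{6K\log\log(1/\delta)}\Big\rfloor,$$
which satisfies both hypotheses when $\delta$ is small enough. ∎
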